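# Low-Memory Meta-Learning with Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation allows a meta-learner to train without storing its inner-loop trajectory. For such a method, Yang, Ma and Yu (2025) bound the average squared hypergradient by $\mathcal O(1/T)+\mathcal O(1/B)$ after $T$ iterations with $B$ tasks each. Reaching gradient norm $\epsilon$ then takes $\mathcal O(\epsilon^{-4})$ oracle queries. In this paper, we improve the bound to $\mathcal O(1/T)+\mathcal O(1/B^2)$ while keeping no task-specific state. When the task solutions are bounded on average, the mean work per task is independent of the accuracy. The complexity is then $\mathcal O(\epsilon^{-3})$ with no logarithm of $\epsilon$. We also determine how the lower-level condition number $\kappa$ and the task noise $\sigma$ enter. Among zero-respecting algorithms, the complexity is $\kappa^{7/2}\sigma\epsilon^{-3}$ up to one logarithmic factor. In the deterministic case it is exactly $\Theta(\kappa^{7/2}\epsilon^{-2})$ for small $\epsilon$, where the best previous upper and lower bounds each lose logarithmic factors.

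## 1 Introduction

Meta-learning uses experience from many tasks to learn a new task from little data. Optimization-based methods treat it as a bilevel problem: the lower level fits task-specific parameters, and the upper level trains the parameters that all tasks share. MAML (Finn et al. 2017) and its variants differentiate through the inner loop, so their memory grows with its length. Implicit differentiation avoids this growth (Rajeswaran et al. 2019).

Yang, Ma and Yu (2025) analyze an implicit method that draws new tasks in every iteration and spends a fixed number of inner steps on each. Their theorem leaves two questions. Can the rate be improved while the work per task stays fixed? And what is the best possible complexity once the conditioning of the tasks is counted?

### 1.1 Contributions

1. We give an algorithm whose error decays as $1/B^2$ instead of $1/B$ (Theorem 1). It handles one task at a time and stores $\mathcal O(\log^* B)$ vectors.

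2. Its complexity has leading term $\mathcal O(\Lambda\kappa^{7/2}\sigma\Delta\epsilon^{-3})$, where $\Delta$ is the initial gap and $\Lambda$ is a single logarithm (Corollary 1). For bounded task solutions, $\Lambda$ does not depend on $\epsilon$.

3. We prove the lower bound $\Omega(\kappa^{7/2}\sigma\Delta\epsilon^{-3})$ for zero-respecting algorithms (Theorem 2). These may be randomized, use Hessian-vector products, revisit tasks, and have unlimited memory.

4. For a single task and small $\epsilon$, we prove upper and lower bounds of order $\kappa^{7/2}\Delta\epsilon^{-2}$ that match up to an absolute constant (Theorem 3).

### 1.2 Related Work

With one lower-level problem, or finitely many whose iterates are stored, variance reduction gives rates of order $\epsilon^{-3}$ (Khanduri et al. 2021; Guo et al. 2021). These methods track the lower-level solutions, which cannot be done for a stream of new tasks (see Grazzi et al. 2023). For such a stream, Hu et al. (2023) obtain $\widetilde{\mathcal O}(\epsilon^{-4})$. Bouscary et al. (2025) obtain $\widetilde{\mathcal O}(\epsilon^{-3})$ when a suitable basis approximates the solution map. Both papers also allow noise within a task, which neither we nor Yang et al. consider.

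In our model, running SPIDER (Fang et al. 2018) or PAGE (Li et al. 2021) with accurate inner solves gives $\epsilon^{-3}\log(1/\epsilon)$. We remove the logarithm with a multilevel decomposition (Giles 2008). Hu et al. (2024) combine multilevel estimators with variance reduction, and Ishikawa (2023) refreshes different levels at different rates.

For deterministic problems, Chen, Ji and Zhang (2026) give the bounds $\widetilde{\mathcal O}(\kappa^{7/2}\epsilon^{-2})$ and $\Omega(\kappa^{5/2}\epsilon^{-2})$. Zhang et al. (2026) raise the lower bound to $\kappa^{7/2}\epsilon^{-2}/\mathrm{polylog}(\kappa)$ and leave the logarithmic factors open. Theorem 3 removes these factors on both sides. Their lower bound is broader in two respects: it covers all randomized first-order algorithms and a wider range of $\epsilon$. Their stochastic bounds, and those of Pan and Yang (2026), concern noisy gradients of a single lower-level problem and do not apply to sampled smooth tasks.

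Our lower bounds use several existing ideas:

- zero chains (Carmon et al. 2020; Arjevani et al. 2023);
- quadratic paths that amplify and delay a signal (Chen, Ji and Zhang 2026);
- a bounded remainder carried by one scalar lower-level variable, together with a hierarchy of scales (Zhang et al. 2026; see also Pan and Yang 2026);
- weakly biased sign vectors with radial normalization, the "dense weak hiding" of Peng et al. (2026).

We add two ingredients. Each task's signs are buried in the middle of its own paths, so that the statistical cost and the conditioning cost multiply. A binary hierarchy with $\ell_4$ penalties loses only a constant factor over all its levels.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and tensors. The Hessian blocks of $g$ are $\nabla_\phi^2g\in\mathbb R^{q\times q}$ and $\nabla^2_{\theta\phi}g\in\mathbb R^{p\times q}$. The iterated logarithm is $\log^*$. In formal statements and proofs, $\mathcal O$, $\Omega$ and $\asymp$ hide only absolute constants.

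### 2.1 Meta-Learning

Tasks $\tau$ are drawn independently from an unknown distribution. The problem is

$$
\min_{\theta\in\mathbb R^p}F(\theta)=\mathbb E_\tau[F_\tau(\theta)],\qquad F_\tau(\theta)=f_\tau(\theta,\phi_\tau^*(\theta)),\qquad \phi^*_\tau(\theta)=\arg\min_{\phi\in\mathbb R^q}g_\tau(\theta,\phi).\tag{1}
$$

A *query* names a new or previously drawn task, a point $(\theta,\phi)$, and a direction in $\mathbb R^{p+q}$. It returns the values and gradients of $f_\tau$ and $g_\tau$ at the point, and the product of $\nabla^2g_\tau$ with the direction.

**Assumption 1.** For every task, $g_\tau(\theta,\cdot)$ is $1/\kappa$-strongly convex, and $f_\tau$, $\nabla f_\tau$, $\nabla g_\tau$ and $\nabla^2g_\tau$ are $1$-Lipschitz.

The unit constants are a normalization. If the Lipschitz constants are at most $\bar L$ and the modulus is $\mu$, divide both objectives by $\bar L$ and take $\kappa=\bar L/\mu$.

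**Assumption 2.** $F(0)-\inf F\le\Delta$, $\ \mathbb E\|\phi^*_\tau(0)\|\le R$, and $\mathbb E\|\nabla F_\tau(\theta)-\nabla F(\theta)\|^2\le\sigma^2$ for all $\theta$.

Assumption 1 gives $\|\nabla F_\tau\|\le2\kappa$, so the variance condition always holds with $\sigma=2\kappa$. We therefore take $\sigma\le2\kappa$. The next assumption is optional and affects only a logarithm.

**Assumption 3.** $\mathbb E\|\phi^*_\tau(\theta)\|\le R$ for all $\theta$.

It holds for a linear head with cross-entropy loss and a ridge penalty, because that loss is nonnegative and is constant at $\phi=0$.

**Remark 1.** Yang et al. (2025) assume smoothness of each task in their deterministic theorem. Their stochastic theorem assumes only smooth task averages and bounded variances. This does not imply the smoothness of $F$ that their proof uses. For example, let $\tau=\pm1$ be uniform, $g_\tau=\frac12(\phi-\tau)^2$, and $f_\tau=\tau\sin(\pi\phi/2)h(\theta)$ with $|h|,\|\nabla h\|\le1$. Then $\mathbb Ef_\tau=0$ and all variances are bounded, but $F=h$ may have arbitrary curvature. We therefore assume smoothness of each task throughout.

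### 2.2 Main Challenges

Variance reduction estimates differences $\nabla F_\tau(\theta)-\nabla F_\tau(\theta')$ of size about $\epsilon$. Solving a new task to that accuracy costs $\log(1/\epsilon)$ steps. Stopping earlier leaves a bias, and is useful only if the truncated solver is itself Lipschitz in $\theta$. Accelerated gradient descent can be very unstable (Attia and Koren 2021), so this property has to be built in.

For the lower bounds, the curvature of $F$ can reach $\kappa^3$ only through third derivatives of $g_\tau$. Strong convexity limits the size of the terms that carry those derivatives. A standard hard chain is too large to be inserted this way, so it must be split into pieces.

## 3 Methodology

### 3.1 Hypergradient Estimation

We omit $\tau$ when the task is fixed. Put

$$
v(\theta,\phi)=[\nabla^2_\phi g(\theta,\phi)]^{-1}\nabla_\phi f(\theta,\phi),\qquad \mathcal G(\theta,\phi,v)=\nabla_\theta f(\theta,\phi)-\nabla^2_{\theta\phi}g(\theta,\phi)\,v,
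$$

and $v^*(\theta)=v(\theta,\phi^*(\theta))$. Implicit differentiation gives $\nabla F_\tau(\theta)=\mathcal G(\theta,\phi^*(\theta),v^*(\theta))$.

Let $\delta=1/(32\kappa)$. Fix a polynomial $P$ of degree $\mathcal O(\sqrt\kappa)$ with $|1-xP(x)|\le1/8$ on $[1/\kappa,1]$. Chebyshev iteration provides such a polynomial. It applies $P(H)$ to a vector using $\mathcal O(\sqrt\kappa)$ products with $H$ and $\mathcal O(q)$ memory.

**Subroutine 1: the estimate $G^K_\tau(\theta)$ with anchor $\bar\theta$, for $\|\theta-\bar\theta\|\le\delta/\kappa$.**

1. Run Nesterov's accelerated method on $g(\bar\theta,\cdot)$ from $0$ until the gradient norm is at most $\delta/\kappa$. Call the result $\bar\phi$, and let $M=P(\nabla^2_\phi g(\bar\theta,\bar\phi))$.
2. From $\phi^0=\bar\phi$, take $K$ steps of
$$\phi^{k+1}=\phi^k-M\nabla_\phi g(\theta,\phi^k).\tag{2}$$
3. From $v^0=0$, take $K$ steps of
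$$v^{k+1}=v^k-M\big(\nabla^2_\phi g(\theta,\phi^K)v^k-\nabla_\phi f(\theta,\phi^K)\big).\tag{3}$$
4. Return $G_\tau^K(\theta)=\mathcal G(\theta,\phi^K,v^K)$.

The matrix $M$ is never formed. Step 1 depends only on the anchor, so any instability in it has no effect on how the estimate varies with $\theta$.

### 3.2 Algorithm Design

Let $B\ge1$ be the batch parameter. Set $k_0=6$ and $k_j=2^{k_{j-1}/2}$, which gives $6,8,16,256,2^{128},\dots$. Let $J$ be the least index with $2^{k_J}\ge B$. For $0\le j\le J$, define

$$
K_j=\lceil\log_2(4\kappa/\sigma)\rceil+k_j,\qquad m_0=\lceil2B\rceil,\qquad m_j=\lceil B/k_j^2\rceil\ \ (j\ge1),\qquad b_j=48\cdot4^jm_j .
$$

The levels are $D^0_\tau=G_\tau^{K_0}$ and $D^j_\tau=G^{K_j}_\tau-G_\tau^{K_{j-1}}$, always computed with the current anchor. Let $L=100\kappa^3$ and $\lambda=1/(2L)$.

**Algorithm 1: multilevel meta-learning.** Start at $\theta_0=0$. For $t=0,\dots,T-1$:

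1. If $t=0$ or $\|\theta_t-\bar\theta\|>\delta/\kappa$, set a new anchor $\bar\theta=\theta_t$.
2. For each $j\le J$, refresh level $j$ if the anchor is new, and otherwise refresh it with probability $1/m_j$.
   - On a refresh, let $u^j_t$ be the mean of $D^j_\tau(\theta_t)$ over $b_jm_j$ new tasks.
   - Otherwise, let $u_t^j$ be $u^j_{t-1}$ plus the mean of $D_\tau^j(\theta_t)-D^j_\tau(\theta_{t-1})$ over $b_j$ new tasks.
3. Set $u_t=\sum_ju_t^j$ and $\theta_{t+1}=\theta_t-\lambda u_t$.

Each level is a PAGE estimator with its own refresh rate. Deep levels need long inner loops, but their values are so small that few tasks suffice.

**Remark 2.** Tasks are processed one at a time and then discarded. The memory is $\mathcal O((J+1)p+q)$, where $J=\mathcal O(\log^*B)$. In particular, $J\le3$ for all $B\le2^{256}$.

## 4 Convergence Analysis

Let $\Lambda=\log\big(4\kappa(1+\bar R)/\min\{1,\sigma\}\big)$, where $\bar R=R$ under Assumption 3 and $\bar R=R+T^3$ otherwise.

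**Theorem 1.** *Under Assumptions 1 and 2, for $B\ge1$ and $T\ge3B$, the iterates of Algorithm 1 satisfy*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{400\kappa^3\Delta}{T}+\frac{\sigma^2}{B^2}.
$$

*If $T$ is large enough that the first term is at most the second, the algorithm uses $\mathcal O(BT)$ tasks and $\mathcal O(\sqrt\kappa\Lambda BT)$ queries in expectation.*

**Definition 1.** An output $\hat\theta$ is an *$\epsilon$-solution* if $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$.

Yang et al. write $\epsilon$ for our $\epsilon^2$. Their bound needs both $T$ and $B$ to be of order $\epsilon^{-2}$ in our convention.

**Corollary 1.** *Under Assumptions 1 and 2, for $0<\epsilon\le\sigma$ and suitable $B$ and $T$, a uniformly chosen iterate of Algorithm 1 is an $\epsilon$-solution. The expected number of queries is*

$$
\mathcal O\Big(\Lambda\big(\kappa^{7/2}\sigma\Delta\epsilon^{-3}+\kappa^{1/2}\sigma^2\epsilon^{-2}\big)\Big).
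$$

To show that the leading term is necessary, we use the following standard class.

**Definition 2.** An algorithm is *zero-respecting* if every coordinate that is nonzero in a query point, a query direction or the output was nonzero in some vector returned earlier, for any task.

The class contains Algorithm 1, and it contains the algorithm of Yang et al. started at zero. Warm starts across tasks are allowed. Below, $c_0>0$ is an absolute constant, and the dimensions of the hard instances depend on the parameters.

**Theorem 2.** *Let $\kappa\ge2500$, $0<\sigma\le2\kappa$, and $0<\epsilon\le c_0\min\{\Delta,\ \sigma/(\kappa(1+\Delta))\}$. Suppose a zero-respecting algorithm returns an $\epsilon$-solution on every instance satisfying Assumptions 1 and 2 with $R=0$. Then on one such instance it makes $\Omega(\kappa^{7/2}\sigma\Delta\epsilon^{-3})$ queries in expectation.*

In this range the first term of Corollary 1 dominates, so the bounds differ only by the factor $\Lambda$. With no restriction on the variance, that is, with $\sigma=2\kappa$, the complexity is $\widetilde\Theta(\kappa^{9/2}\Delta\epsilon^{-3})$. The hard instances do not satisfy Assumption 3. Remark 3 in Appendix C shows that the order $\epsilon^{-3}$ is necessary under that assumption too.

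In the deterministic case the leading terms match exactly.

**Theorem 3.** *Consider a single task under Assumptions 1 and 2.*

*(i) For $0<\epsilon\le1$, a deterministic zero-respecting algorithm with $\mathcal O(p+q)$ memory finds an $\epsilon$-solution with*

$$\mathcal O\big(\kappa^{7/2}\Delta\epsilon^{-2}+\sqrt\kappa\log(2\kappa(1+R)/\epsilon)\big)\ \text{ queries.}$$

*(ii) Let $\kappa\ge2500$ and $0<\epsilon\le c_0\min\{\kappa^{-2},\Delta^{-1},\sqrt\Delta\}$. Every zero-respecting algorithm, and every deterministic algorithm, needs $\Omega(\kappa^{7/2}\Delta\epsilon^{-2})$ queries in the worst case, even when $R=0$.*

## 5 Conclusion

Meta-learning from a stream of smooth tasks admits the rate $\mathcal O(1/T)+\mathcal O(1/B^2)$ without any stored task state. Among zero-respecting algorithms, the resulting complexity has the optimal powers of $\epsilon$, $\sigma$ and $\kappa$ simultaneously. We have not determined whether the factor $\Lambda$ is necessary, and we have not extended the lower bounds to all randomized algorithms. The results are theoretical, and the constants are not tuned for practice.

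# Technical Appendices

**Outline**

- A: Notations
- B: Proofs of convergence (technical lemmas, Theorem 1, Corollary 1, Theorem 3(i))
- C: Proofs of the lower bounds (technical lemmas, Theorem 2, Theorem 3(ii))

## A Notations

The letter $C$ denotes an absolute constant that may change from line to line. We write $\odot$ for the entrywise product and $y_-=\max\{-y,0\}$ entrywise. Fix four smooth nondecreasing functions on $\mathbb R$:

- $\chi$ is odd, equals the identity on $[-1,1]$, and is constant on $[2,\infty)$.
- $\gamma$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- $\psi$ equals $0$ on $(-\infty,\frac12]$, has slope $1$ on $[1,2]$, and is constant on $[3,\infty)$.
- $\psi_\infty$ equals $0$ on $(-\infty,\frac12]$ and has slope $1$ on $[1,\infty)$.

## B Proofs of Convergence

### B.1 Technical Lemmas

The first lemma is standard (Ghadimi and Wang 2018).

**Lemma 1.** *The map $v$ is bounded by $\kappa$ and is $2\kappa^2$-Lipschitz. The maps $\phi^*$, $v^*$ and $\nabla F_\tau$ are Lipschitz with constants $\kappa$, $4\kappa^3$ and $8\kappa^3$. Moreover,*

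$$
\|\mathcal G(\theta,\phi,v)-\mathcal G(\theta',\phi',v')\|\le(1+\|v'\|)(\|\theta-\theta'\|+\|\phi-\phi'\|)+\|v-v'\|.\tag{4}
$$

*Proof.* Inequality (4) follows from Assumption 1. The inverse of $\nabla^2_\phi g$ is bounded by $\kappa$ and is $\kappa^2$-Lipschitz, which gives the claims about $v$. Differentiating $\nabla_\phi g(\theta,\phi^*(\theta))=0$ gives the constant for $\phi^*$. The last two constants follow by composition and (4). ∎

**Lemma 2.** *Let $\|\bar\phi-\phi^*(\bar\theta)\|\le\delta$, $\ \|\theta-\bar\theta\|\le\delta/\kappa$, and $M=P(\nabla_\phi^2g(\bar\theta,\bar\phi))$. Then $\|M\|\le2\kappa$, and*

$$\|I-M\nabla^2_\phi g(\theta,\phi)\|\le\tfrac12\quad\text{whenever }\|\phi-\bar\phi\|\le4\delta.\tag{5}$$

*The iterates (2) stay in this ball, and each step at least halves their distance to $\phi^*(\theta)$. Each step of (3), from any starting vector, at least halves the distance to $v(\theta,\phi^K)$.*

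*Proof.* The choice of $P$ gives $\|M\|\le9\kappa/8$. On the ball, the Hessian differs from its value at $(\bar\theta,\bar\phi)$ by at most $5\delta$. So the norm in (5) is at most $\frac18+10\kappa\delta<\frac12$.

The map (2) fixes $\phi^*(\theta)$, which is within $2\delta$ of $\bar\phi$. Induction with (5) gives $\|\phi^k-\phi^*(\theta)\|\le2^{1-k}\delta$ and keeps $\phi^k$ in the ball. The map (3) is affine, fixes $v(\theta,\phi^K)$, and has linear part bounded by (5). ∎

**Lemma 3.** *Fix the anchor. On the ball $\|\theta-\bar\theta\|\le\delta/\kappa$, the map $G_\tau^K$ is $L$-Lipschitz, is bounded by $3\kappa$, and satisfies $\|G^K_\tau-\nabla F_\tau\|\le2\kappa\,2^{-K}$. One evaluation costs*

$$\mathcal O\big(\sqrt\kappa\,[K+\log(2\kappa(1+\|\phi^*_\tau(\bar\theta)\|))]\big)\ \text{ queries.}$$

*Proof.* After $k$ accelerated steps from $0$, the squared distance to the minimizer is at most $(1+\kappa)e^{-k/\sqrt\kappa}\|\phi^*(\bar\theta)\|^2$ (Nesterov 2004, Section 2.2). This gives the cost. The stopping rule gives $\|\bar\phi-\phi^*(\bar\theta)\|\le\delta$, so Lemma 2 applies.

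Thus $\|v^k-v(\theta,\phi^K)\|\le2^{-k}\kappa$. It follows that $\|v^k\|\le2\kappa$ and $\|G^K_\tau\|\le3\kappa$. By Lemma 1, the error is at most

$$(2\kappa+2\kappa^2)2^{1-K}\delta+2^{-K}\kappa\le2\kappa\,2^{-K}.$$

Now compare two runs whose values of $\theta$ are at distance $d$. Let $\alpha_k$ and $\beta_k$ be the distances between their $\phi$-iterates and their $v$-iterates, so that $\alpha_0=\beta_0=0$. By (5), $\alpha_{k+1}\le\alpha_k/2+2\kappa d$, and hence $\alpha_k\le4\kappa d$. The two pairs $(\theta,\phi^K)$ are therefore within $5\kappa d$, and

$$\beta_{k+1}\le\beta_k/2+2\kappa(2\kappa+1)\,5\kappa d .$$

This gives $\beta_k\le60\kappa^3d$. By (4), the outputs differ by at most $15\kappa^2d+60\kappa^3d\le Ld$. ∎

### B.2 Proof of Theorem 1

Put $\eta=\sigma/B$ and $\mathcal U=\sum_{t<T}\mathbb E\|u_t\|^2$. By Lemma 3, $\|u_t\|\le12\kappa(J+1)T$ on every run, so $\mathcal U$ is finite.

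*Levels.* Lemma 3 gives $\|G_\tau^{K_j}-\nabla F_\tau\|\le\frac\sigma22^{-k_j}$. Hence $D^0_\tau$ has variance at most $4\sigma^2$, and $\|D^j_\tau\|\le\sigma2^{-k_{j-1}}=\sigma/k_j^2$ for $j\ge1$. So every $D_\tau^j$ has variance at most $m_j^2\eta^2$ and is $2L$-Lipschitz. By telescoping and the choice of $J$, the sum $\sum_j\mathbb E_\tau D^j_\tau$ is within $\eta/2$ of $\nabla F$.

*Anchors.* Let $N_a$ be the number of anchors. The iterates travel more than $\delta/\kappa$ between consecutive anchors, and $\lambda\kappa/\delta\le1/(6\kappa)$. Thus $N_a\le1+\sum_t\|u_t\|/(6\kappa)$. Since $m_j\le3B\le\min\{T,6\kappa/\eta\}$,

$$
m_j\,\mathbb EN_a\le T+\sum_{t<T}\frac{\mathbb E\|u_t\|}\eta\le\frac32T+\frac{\mathcal U}{2\eta^2}.\tag{6}
$$

*Estimation error.* Let $e^j_t=u^j_t-\mathbb E_\tau D^j_\tau(\theta_t)$. Let $a_t$ be the probability of a new anchor at time $t$.

A refresh has mean squared error at most $m_j\eta^2/b_j$. Without a refresh, both $\theta_t$ and $\theta_{t-1}$ lie in the ball of the same anchor. The increment $e_t^j-e_{t-1}^j$ is then conditionally centered, with second moment at most $4L^2\lambda^2\|u_{t-1}\|^2/b_j=\|u_{t-1}\|^2/b_j$. With $e^j_{-1}=u_{-1}=0$, we obtain

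$$
\mathbb E\|e^j_t\|^2\le\Big(1-\frac1{m_j}\Big)\mathbb E\|e^j_{t-1}\|^2+\Big(a_t+\frac1{m_j}\Big)\frac{\eta^2}{48\cdot4^j}+\frac{\mathbb E\|u_{t-1}\|^2}{b_j}.
$$

Summing over $t$ and using (6) yields

$$
\sum_{t<T}\mathbb E\|e^j_t\|^2\le\frac{(m_j\mathbb EN_a+T)\eta^2+\mathcal U}{48\cdot4^j}\le\frac{\frac52T\eta^2+\frac32\mathcal U}{48\cdot4^j}.
$$

By the Cauchy–Schwarz inequality, $\|u_t-\nabla F(\theta_t)\|^2\le\eta^2/2+\sum_j2^{j+2}\|e_t^j\|^2$. Since $\sum_j2^{j+2}4^{-j}\le8$,

$$
\sum_{t<T}\mathbb E\|u_t-\nabla F(\theta_t)\|^2\le T\eta^2+\mathcal U/4.\tag{7}
$$

*Descent.* The function $F$ is $L$-smooth and $\lambda L=\frac12$, so

$$
F(\theta_{t+1})\le F(\theta_t)-\tfrac\lambda2\|\nabla F(\theta_t)\|^2-\tfrac\lambda4\|u_t\|^2+\tfrac\lambda2\|u_t-\nabla F(\theta_t)\|^2 .
$$

Summing and substituting (7) gives

$$
\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2+\mathcal U/4\le4L\Delta+T\eta^2.\tag{8}
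$$

This proves the rate.

*Cost.* If $4L\Delta\le T\eta^2$, then (8) gives $\mathcal U\le8T\eta^2$. By (6), level $j$ draws at most $b_j(m_j\mathbb EN_a+2T)\le8b_jT$ tasks in expectation.

The bound on $\|u_t\|$ at the start of the proof gives $\kappa\|\theta_t\|\le(J+1)T^2\le T^3$. Hence $\mathbb E_\tau\|\phi_\tau^*(\bar\theta)\|\le\bar R$, with or without Assumption 3. By Lemma 3 and Jensen's inequality, a new task at level $j$ costs $\mathcal O(\sqrt\kappa\Lambda k_j)$ queries in conditional expectation.

For $1\le j\le J$ we have $k_j^2=2^{k_{j-1}}<B$, so $m_j\le2B/k_j^2$. Therefore

$$\sum_{j\le J}b_jk_j\le CB\Big(1+\sum_{j\ge1}4^j/k_j\Big)=\mathcal O(B).$$

Both cost bounds follow. ∎

### B.3 Proof of Corollary 1

Apply Theorem 1 with $B=\sqrt2\sigma/\epsilon$ and $T=\lceil\max\{3B,\ 800\kappa^3\Delta\epsilon^{-2}\}\rceil$. ∎

### B.4 Proof of Theorem 3(i)

We maintain vectors with

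$$\|\phi_t-\phi^*(\theta_t)\|\le\frac{\epsilon}{32\kappa^2},\qquad\|v_t-v^*(\theta_t)\|\le\frac\epsilon8.\tag{9}$$

At $\theta_0=0$, the accelerated method followed by (3) achieves (9) with $\mathcal O(\sqrt\kappa\log(2\kappa(1+R)/\epsilon))$ queries.

By (4), $u_t=\mathcal G(\theta_t,\phi_t,v_t)$ is within $\epsilon/4$ of $\nabla F(\theta_t)$. If $\|u_t\|\le3\epsilon/4$, return $\theta_t$. Otherwise set $\theta_{t+1}=\theta_t-\eta u_t/\|u_t\|$, where now $\eta=\epsilon/(32\kappa^3)$. This decreases $F$ by at least $\eta\epsilon/2-4\kappa^3\eta^2=3\eta\epsilon/8$. So there are $\mathcal O(\kappa^3\Delta\epsilon^{-2})$ steps.

To restore (9), apply Lemma 2 with $(\bar\theta,\bar\phi)=(\theta_t,\phi_t)$. The point $\phi^*$ has moved by at most $\epsilon/(32\kappa^2)$, so one step of (2) restores the first bound. The vector $v(\theta_{t+1},\phi_{t+1})$ is then within $\epsilon/16$ of $v^*(\theta_{t+1})$, and within $5\epsilon/16$ of $v_t$. Three steps of (3) from $v_t$ restore the second bound. Each outer step thus costs $\mathcal O(\sqrt\kappa)$ queries. ∎

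## C Proofs of the Lower Bounds

### C.1 Technical Lemmas

Let $\ell=\lfloor\sqrt\kappa/50\rfloor$. Let $\mathcal L$ be the Laplacian of a path on $4\ell$ vertices, and put $H=\frac2\kappa I+\frac1{32}\mathcal L$. Then $\frac2\kappa I\preceq H\preceq\frac14I$.

Call the first $\ell$ vertices the *head* and the last $\ell$ the *tail*. Let $a$ and $b$ be their indicator vectors, scaled to unit length. The smallest nonzero eigenvalue of $\mathcal L$ is $4\sin^2(\pi/(8\ell))\ge1/(4\ell^2)$. Separating the constant eigenvector gives

$$\min\{a^\top H^{-1}a,\ b^\top H^{-1}a\}\ge\kappa/8-128\ell^2\ge\kappa/16 .$$

For a sign $\xi_i$, let $H_{\xi_i}$ be $H$ with the two entries joining vertices $2\ell$ and $2\ell+1$ multiplied by $\xi_i$. This is the conjugate of $H$ by the map that multiplies the second half of the path by $\xi_i$.

Attach a path $w_i\in\mathbb R^{4\ell}$ to each coordinate $\theta_i$. For $\xi\in\{\pm1\}^p$ and a scale $s>0$, define

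$$
Q=\sum_{i=1}^p\Big(\tfrac12w_i^\top H_{\xi_i}w_i-\tfrac14\theta_i\,a^\top w_i\Big),\qquad y_i=\frac{4\kappa\,a^\top w_i}{s\,a^\top H^{-1}a},\qquad y'_i=\frac{4\kappa\,b^\top w_i}{s\,b^\top H^{-1}a}.
$$

Then $\|\nabla^2Q\|\le\frac12$, and the linear map $w\mapsto(y,y')$ has norm at most $64/s$. At the minimizer of $Q$ in $w$, we have $y=\kappa\theta/s$ and $y'=\xi\odot y$.

The next lemma turns a function of $(y,y')$ into a task.

**Lemma 4.** *Let $V=V_{\rm lo}+V_{\rm hi}$, where $V_{\rm lo}=\sum_kV_k$ is a finite sum, all terms are $C^3$ functions of $(y,y')$, and $V_{\rm lo}(0)=0$. Suppose that for some $A\ge1$, $S_k\in[1,A]$ and $\omega_k\ge0$, the following hold everywhere:*

*(a) $\|\nabla^rV_k\|\le\omega_kS_k^{2-r}$ for $0\le r\le3$, with $\sum_k\omega_k\le C_0$ and $\sum_k\omega_kS_k^2\le C_0A$;*

*(b) $\|\nabla^2V_{\rm hi}\|\le C_0/\kappa$;*

*(c) $\kappa sA\le1$ and $\kappa s\|\nabla V_{\rm hi}\|\le1$.*

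*Let $\phi=(w,z)$ with $z\in\mathbb R$. For every $c>0$ below a threshold depending only on $C_0$, the pair*

$$
f=-\tfrac12\big(z+c\kappa s^2V_{\rm hi}\big),\qquad g=Q+\frac{z^2}\kappa+s^3\Big[c^2\kappa sV_{\rm lo}^2-2c\sum_kS_k\,\chi\Big(\frac z{sS_k}\Big)V_k\Big]
$$

*satisfies Assumption 1. It has $\phi^*(0)=0$ and*

$$f(\theta,\phi^*(\theta))=-\tfrac c2\kappa s^2\,V(y,\xi\odot y),\qquad y=\kappa\theta/s.\tag{10}$$

*Proof.* Here $C$ may depend on $C_0$. Regard the bracket as a function of $(y,y',z/s)$. By the Leibniz rule, the $r$-th derivative of $S_k\chi(\cdot/S_k)V_k$ has norm at most $C\omega_kS_k^{3-r}$.

By (a) and the Cauchy–Schwarz inequality, $|V_{\rm lo}|$ and $\|\nabla V_{\rm lo}\|^2$ are at most $CA$. The second and third derivatives of $V_{\rm lo}$ are at most $C$. Hence the second and third derivatives of $V_{\rm lo}^2$ are at most $CA$.

By (c), the bracket therefore has second derivative at most $CcA$ and third derivative at most $Cc$. In the variables $(w,z)$, the last term of $g$ has Hessian at most $CcsA\le Cc/\kappa$ and third derivative at most $Cc$. The function $Q+z^2/\kappa$ is $2/\kappa$-strongly convex in $\phi$. So $g$ satisfies Assumption 1 for small $c$. Conditions (b) and (c) give the bounds on $f$.

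Where $|z|<s$, we have $g=Q+\kappa^{-1}(z-c\kappa s^2V_{\rm lo})^2$. Also, $|c\kappa s^2V_{\rm lo}|\le cC_0s<s$. So the minimizer of $Q$, together with $z=c\kappa s^2V_{\rm lo}$, is stationary for $g(\theta,\cdot)$. By strong convexity it equals $\phi^*(\theta)$. This gives (10) and $\phi^*(0)=0$. ∎

We will use the following observation about these tasks.

> **(P)** The variable $\theta$ and the middle $2\ell$ vertices of each path occur only in $Q$. Under zero-respecting queries, the support therefore advances through the middle of a path by at most one vertex per query from each side. An answer does not depend on $\xi_i$ if the point and the direction both vanish at vertices $2\ell$ and $2\ell+1$ of path $i$.

**Lemma 5.** *For $\vartheta\in\mathbb R^n$, let $\alpha_i=\cos^2\vartheta_i\prod_{l<i}\sin^2\vartheta_l$. Then $\sum_i\alpha_i\le1$. As a map from $\ell_2$ to $\ell_1$, $\vartheta\mapsto\alpha$ has derivatives of orders one to three bounded independently of $n$.*

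*Proof.* For complex $\vartheta_l$, we have $|\cos\vartheta_l|^2+|\sin\vartheta_l|^2=\cosh(2\operatorname{Im}\vartheta_l)\ge1$. Backward induction on the index gives

$$\sum_i|\alpha_i|\le\prod_l\cosh(2\operatorname{Im}\vartheta_l)\le e^{2\|\operatorname{Im}\vartheta\|^2}.$$

By Cauchy's estimate, the $r$-th derivative along any real unit direction has $\ell_1$ norm at most $r!\,e^2$. Polarization bounds the mixed derivatives. ∎

### C.2 Proof of Theorem 2

**Step 1: the tasks.** Let $p=nd$, with $n$ and $d$ chosen below. In this proof a subscript $i$ denotes the $i$-th block of $d$ coordinates, together with its paths.

Draw hidden vectors $\zeta_1,\dots,\zeta_n\in\{\pm1\}^d$ independently and uniformly. They determine the instance. Given them, a task has independent signs $\xi$ with mean $\beta\zeta$, where $0<\beta\le1/\kappa$. With $\rho(y)=y/\sqrt{1+\|y\|^2}$, put

$$x_i=\frac{\langle\zeta_i,\rho(y_i)\rangle}{\sqrt d}\in[-1,1],\qquad\vartheta_i=\frac\pi2\gamma(4x_i).$$

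Take $\alpha_i$ from Lemma 5, let $C_1=1+\pi\sup\gamma'$, and define

$$
V_{\rm lo}=\sum_i\alpha_i\frac{\langle\mathbf 1,\rho(y_i')\rangle}{\sqrt d},\qquad V_{\rm hi}=\beta\sum_i\Big(C_1\psi(4x_i)-\tfrac14\sqrt{1+\|y_i\|^2}\Big).
$$

The map $\rho$ and its first three derivatives are bounded independently of $d$. The map $y\mapsto\vartheta$ acts block by block, so its first three derivatives, as maps into $\ell_2$, are bounded independently of $n$. Lemma 5 then gives $\|\nabla^rV_{\rm lo}\|\le C$ for $0\le r\le3$. We also have $\|\nabla^2V_{\rm hi}\|\le C\beta$ and $\|\nabla V_{\rm hi}\|\le C\beta\sqrt n$. So (a) and (b) of Lemma 4 hold with a single term and $A=1$. We check (c) in Step 3.

Each task also carries an independent uniform *label* from a large finite set. The vector $\phi$ contains one copy of $(w,z)$ for each label. A task applies Lemma 4 to its own copy, and adds $\kappa^{-1}\|\cdot\|^2$ on all other copies to $g$. This preserves Assumption 1 and (10). A query never enlarges the support in a copy with another label.

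**Step 2: the gradient is large until the last block is reached.** The map $\rho$ commutes with sign changes. Averaging (10) over $\xi$ therefore gives $F(\theta)=-\frac c2\kappa s^2\beta\,\bar V(\kappa\theta/s)$, where

$$
\bar V(y)=\Phi(x)-\tfrac14\sum_i\sqrt{1+\|y_i\|^2},\qquad\Phi(x)=\sum_i\alpha_ix_i+C_1\sum_i\psi(4x_i).
$$

We have $\sup\bar V-\bar V(0)\le Cn$. We claim that

$$y_n=0\quad\Longrightarrow\quad\|\nabla\bar V(y)\|\ge1/18.\tag{11}$$

Let $i$ be the first index with $x_i<\frac12$. Then $\sum_l\alpha_lx_l=x_i\cos^2\vartheta_i+X\sin^2\vartheta_i$, where $|X|\le1$ and $X$ does not depend on $x_i$. Hence

$$\partial_i\Phi\ge\cos^2\vartheta_i-4\pi\gamma'(4x_i)+4C_1\psi'(4x_i)\ge1 .$$

The last inequality uses $\vartheta_i=0$ and $\gamma'(4x_i)=0$ when $x_i\le\frac14$, and $\psi'(4x_i)=1$ otherwise.

Write $\bar\zeta=\zeta_i/\sqrt d$, $\ \rho=\rho(y_i)$, and $\varrho=(1+\|y_i\|^2)^{-1/2}$. Then $x_i^2\le\|\rho\|^2=1-\varrho^2$, and

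$$\nabla_{y_i}\bar V=\partial_i\Phi\cdot\varrho\,(\bar\zeta-x_i\rho)-\rho/4 .$$

Its inner product with $\bar\zeta-\rho$ is

$$
\partial_i\Phi\cdot\varrho\,(1-x_i^2-x_i\varrho^2)+\tfrac14(1-\varrho^2-x_i)\ \ge\ \tfrac12\varrho^3-\tfrac14\varrho^2+\tfrac18\ \ge\ \tfrac19 .
$$

Since $\|\bar\zeta-\rho\|\le2$, this proves (11).

**Step 3: parameters.** Set $s=\sigma/(2\kappa^2)$, so that $\kappa s\le1$. In (10), only $V_{\rm lo}$ depends on $\xi$. Thus $\|\nabla F_\tau-\nabla F\|\le Cc\kappa^2s\le\sigma$ once $c$ is a small absolute constant.

Set $\beta=288\epsilon/(c\sigma)$. By (11), $\|\nabla F(\theta)\|\ge4\epsilon$ whenever the last block of $\theta$ is zero. The gap of $F$ is at most $C\kappa s^2\beta n$. Let $n$ be the largest integer for which this bound is at most $\Delta$.

For small $c_0$, the assumed range of $\epsilon$ gives

$$\beta\le1/\kappa,\qquad 2\le n\asymp\frac{\kappa^3\Delta}{\sigma\epsilon},\qquad\kappa s\|\nabla V_{\rm hi}\|\le C\sqrt{\kappa\beta\Delta}\le1 .$$

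So (c) holds, and every choice of $\zeta$ gives an admissible instance with $R=0$.

**Step 4: each block takes many queries.** Put

$$N=\Big\lfloor\frac1{256\beta^2}\Big\rfloor,\qquad\mathcal N=(n-1)\ell N\asymp\kappa^{7/2}\sigma\Delta\epsilon^{-3}.$$

Consider only the first $\mathcal N$ queries, and use $2\mathcal N^2$ labels. With probability at least $3/4$, the first $\mathcal N$ tasks have distinct labels. Condition on this event, which is independent of all signs.

Let $T_0=1$. For $i\ge1$, let $T_i$ be the index of the first query with $x_i\ge\frac18$, computed in the queried task's copy. Set $T_i=\infty$ if there is none.

Near a point with $x_{i-1}<\frac18$, all weights $\alpha_l$ with $l\ge i$ vanish. The functions $Q$ and $V_{\rm hi}$ are separable over blocks, with zero gradient on a zero block. By induction, block $i$ is zero in all answers before query $T_{i-1}$, and those answers do not depend on its signs. In particular, $T_i>T_{i-1}$ whenever $T_i$ is finite. We claim that

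$$\Pr(T_i<T_{i-1}+\ell N)\le\sqrt{\ell N}\,e^{-d/512}.\tag{12}$$

Condition further on the algorithm's random seed, the labels, and the hidden vectors and task signs of all other blocks. Consider a modified run in which $x_i$ is replaced by $0$ in $V$. This does not change $V$ near any point with $x_i<\frac18$. So the two runs make the same queries up to and including query $T_i$. In the modified run, $\zeta_i$ matters only through the tasks' vectors $\xi_i$.

The labels are distinct. By (P), the first $\ell$ queries to any one task from time $T_{i-1}$ on do not depend on that task's $\xi_i$. Hence the $\ell N$ queries starting at $T_{i-1}$ read at most $N$ such vectors. Given $\zeta_i$, the unread vectors are independent of the past and identically distributed. We may therefore supply them, in the order they are read, from a list of $N$ independent samples. The $\ell N$ queried vectors $\rho(y_i)$ are then functions of this list.

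Suppose first that the list were uniform and independent of $\zeta_i$. By Hoeffding's inequality, the probability that one of these vectors has $\langle\zeta_i,\rho(y_i)\rangle\ge\sqrt d/8$ would be at most $\ell Ne^{-d/128}$. The likelihood ratio of the true law to this one has second moment $(1+\beta^2)^{Nd}\le e^{d/256}$. The Cauchy–Schwarz inequality now gives (12).

**Step 5: conclusion.** No earlier parameter depends on $d$. Choose $d$ so that the right side of (12) is at most $1/(4n)$. By a union bound, with overall probability at least $1/2$ the labels are distinct and $T_{n-1}>\mathcal N$.

On this event, an output produced within $\mathcal N$ queries has its last block equal to zero, so its gradient norm is at least $4\epsilon$. By Markov's inequality, an $\epsilon$-solution has such a gradient with probability at most $1/16$. So the algorithm makes more than $\mathcal N$ queries with probability at least $7/16$. By averaging, this holds for some fixed $\zeta$. ∎

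**Remark 3.** For instances that satisfy Assumption 3 with $R=0$, take $g_\tau=\frac12\|\phi\|^2$ and $f_\tau=-cs^2V(\theta/s,\xi\odot\theta/s)$. Choose $s=\min\{1,\sigma\}$, $\ \beta\asymp\epsilon/s$, and $n\asymp\Delta/(s\epsilon)$. For small $\epsilon$, the derivative bounds of Step 1 give Assumptions 1 and 2. Each query reads at most one vector $\xi_i$ of a given block, so Steps 2, 4 and 5 apply with $\ell=1$. The resulting bound is $\Omega(s\Delta\epsilon^{-3})$. This single-level case is essentially the argument of Peng et al. (2026), applied to a stream.

### C.3 Proof of Theorem 3(ii)

There is one task, with $\xi=\mathbf 1$. Subscripts again denote single coordinates. Let $S_k=2^{2k/3}$.

**Step 1: the hierarchy.** We define bounded functions $W_k$ of $2^k$ pairs $(y_i,y_i')$, and write $o_k=\sup W_k-\inf W_k$. Start with $W_0=\chi(y_1')$.

To define $W_{k+1}$, split its pairs into a left half and a right half. Let $W_k^{\rm L}$ and $W_k^{\rm R}$ denote $W_k$ on the two halves, and let $e_{\rm L}$ and $e_{\rm R}$ be their last $y$-coordinates. Let $\nu=\|y_-\|_4$, taken over both halves, and let $\gamma_k=\gamma(e_{\rm L}/S_k)$. Set

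$$W_{k+1}=(1-\gamma_k)W_k^{\rm L}+\gamma_kW^{\rm R}_k+U_k,\tag{13}$$

$$U_k=o_k\gamma_k+S_k\Big[\psi(e_{\rm L}/S_k)+\psi(e_{\rm R}/S_k)-2^{(k+1)/4}\psi(\nu/S_k)\Big].$$

Then $o_{k+1}\le2o_k+C2^{11k/12}$, so $o_k\le C2^k$. For $p=2^h$, with $\nu$ now taken over all coordinates, put

$$V=W_h-2^{h/4}S_h\,\psi_\infty(\nu/S_h).$$

We have $V(0)=0$ and $\sup V\le Cp$.

**Step 2: the gradient is large.** In this step we set $y'=y$ and differentiate in $y$.

All partial derivatives of $W_k$ are nonnegative, by induction. Indeed, the derivative of $\gamma_k$ in (13) is multiplied by $W_k^{\rm R}+o_k-W_k^{\rm L}\ge0$, and $\nu$ is nonincreasing in each coordinate. So all contributions to the gradient are entrywise nonnegative and cannot cancel.

On $n$ coordinates, if $\nu>0$ then $\|\nabla\nu\|_{4/3}=1$. By Hölder's inequality, $\|\nabla\nu\|\ge n^{-1/4}$.

We claim that $\|\nabla W_k\|\ge1$ whenever the last coordinate and $\|y_-\|_4$ are both at most $S_k$. For $k=0$ this holds because $\chi'=1$ on $[-1,1]$. For $W_{k+1}$, the hypothesis gives $e_{\rm R},\nu\le S_{k+1}\le2S_k$. There are two cases.

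- One of $e_{\rm L},e_{\rm R},\nu$ lies in $[S_k,2S_k]$. Then the corresponding $\psi$ term has gradient norm at least $1$.
- None of them does. Then $e_{\rm R},\nu<S_k$. Either $e_{\rm L}<S_k$ and $\gamma_k=0$, or $e_{\rm L}>2S_k$ and $\gamma_k=1$. Apply the induction hypothesis to the left half or the right half, respectively.

When $\nu\ge S_h$, the last term of $V$ has an entrywise nonnegative gradient of norm at least $1$. Together with the claim, this gives

$$y_p=0\quad\Longrightarrow\quad\|\nabla_y[V(y,y)]\|\ge1.\tag{14}$$

**Step 3: splitting by scale.** The function $\Sigma(y)=\sum_i(y_i)_-^4$ is $C^3$. On the set $\{\Sigma\le81\}$, its first three derivatives are bounded independently of the dimension. Also, $\psi(\Sigma^{1/4})$ is a smooth function of $\Sigma$ that is constant for $\Sigma\ge81$. After scaling, we obtain $\|\nabla^rU_k\|\le C2^kS_k^{-r}$ for $0\le r\le3$.

Unfold (13) to write $W_h=\sum_{k<h}V_k$. Here $V_k$ collects all copies of $U_k$ with their weights, and $V_0$ also collects the copies of $W_0$. Each collection is built by repeating the operation

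$$Z\mapsto(1-\gamma_l)Z^{\rm L}+\gamma_lZ^{\rm R}$$

for increasing $l\ge k$. Measure $Z$ by $\max_{0\le r\le3}S_k^r\sup\|\nabla^rZ\|$. In the Leibniz rule, the terms with no derivative on $\gamma_l$ form a convex combination. Every other term carries a factor $S_k/S_l$. One operation therefore increases the measure by a factor of at most $1+CS_k/S_l$. The product of these factors over $l\ge k$ is bounded by an absolute constant. Hence

$$\|\nabla^rV_k\|\le C2^kS_k^{-r}=C2^{-k/3}S_k^{2-r},\qquad0\le r\le3.$$

The last term of $V$ obeys the same bound with $k=h$ for $r=1,2$, because $\|\nabla\nu\|\le1$ and $\|\nabla^2\nu\|\le C/\nu$.

Let $V_{\rm lo}$ be the sum of the $V_k$ with $2^k\le\kappa^3$, and let $V_{\rm hi}=V-V_{\rm lo}$. If $p\ge\kappa^3$, then (a) and (b) of Lemma 4 hold with $A=\kappa^3$ and $\omega_k=C2^{-k/3}$. Moreover, $\|\nabla V_{\rm hi}\|\le Cp^{1/3}$.

Set $s=4\epsilon/(c\kappa^2)$. The gap of $F$ is at most $C\kappa s^2p$. Let $p$ be the largest power of two for which this bound is at most $\Delta$. Then

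$$p\asymp\kappa^3\Delta\epsilon^{-2},\qquad\kappa sA\asymp\kappa^2\epsilon,\qquad\kappa s\,p^{1/3}\asymp(\epsilon\Delta)^{1/3}.$$

For small $c_0$, both $p\ge\kappa^3$ and (c) hold. By (10) and (14), $\|\nabla F(\theta)\|\ge2\epsilon$ whenever $\theta_p=0$.

**Step 4: counting queries.** Every $V_k$, and the last term of $V$, has the following two properties.

- If $y_i=0$, its gradient entry and Hessian row for $y_i$ vanish. This is because $y_i$ enters only through $\gamma$, $\psi$ and $(y_i)_-^4$.
- If $i\ge2$ and $y_{i-1}=0$, it is locally independent of $y'_i$. This is because the weight of $\chi(y_i')$ contains a factor $\gamma(y_{i-1}/S_l)$, from the split that separates $i-1$ from $i$.

The nonquadratic terms of $f$ and $g$ inherit both properties.

Let $T_0=1$. Let $T_i$ be the index of the first query whose point or direction is nonzero on $\theta_i$ or on the head of path $i$. Count the output as a final query. The two properties show that $\theta_i$ and path $i$ stay zero through query $T_{i-1}$. After that, the support can reach the head only by advancing from the tail. By (P), $T_i\ge T_{i-1}+2\ell$.

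So an output produced with fewer than $2\ell p$ queries has $\theta_p=0$, and its gradient norm is at least $2\epsilon$. An $\epsilon$-solution therefore requires $2\ell p\asymp\kappa^{7/2}\Delta\epsilon^{-2}$ queries with probability at least $3/4$.

**Step 5: arbitrary deterministic algorithms.** We use the resisting oracle of Carmon et al. (2020). Embed the $\theta$-coordinates and the $\phi$-coordinates along orthonormal frames in two spaces of sufficiently large dimension. Add $\kappa^{-1}\|\cdot\|^2$ to $g$ on the orthogonal complement of the $\phi$-frame. The assumptions are preserved, and both $f$ and $g-\kappa^{-1}\|\phi\|^2$ depend only on the frame coordinates.

Choose each frame vector when its coordinate first appears in an answer, orthogonal to all points and directions queried so far. Choose the remaining frame vectors at the end, orthogonal to all queries and to the output. Every answer is consistent with the final instance. In frame coordinates the run is zero-respecting, so Step 4 applies. ∎
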